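# A Short Local Analysis of the Inexact Gauss-Newton-like Method for Least Squares Problems, with a Corrected Residual Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of local convergence for the inexact Gauss-Newton and Gauss-Newton-like methods. The Jacobian is assumed to have full column rank at the solution and to satisfy center and radius Lipschitz conditions with nondecreasing averages, on a ball whose radius obeys an explicit inequality. One inner product estimate replaces the perturbation theory of the Moore-Penrose inverse. Let $v<1$ bound the scaled forcing terms. We obtain the theorem of Argyros and George with $1+v$ in place of their constant $\sqrt2$. This gives their result in full when the residual at the solution is zero or $v\le\sqrt2-1$. For every larger $v$, an example with nonzero residual shows that their statement is false and that $1+v$ is the smallest valid constant.

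**AMS Subject Classification (2000).** 65H10, 65K05, 65F20.

**Keywords.** Nonlinear least squares, inexact Gauss-Newton-like method, local convergence, Lipschitz condition with average, orthogonal projection.

## 1 Introduction

Let $F$ be a continuously differentiable map from an open subset of $\mathbb R^n$ to $\mathbb R^m$, $m\ge n$, and let $x^\star$ solve

$$\min\ \tfrac12\|F(x)\|^2. \tag{1.1}$$

Write $H_k=F'(x_k)^TF'(x_k)$. We study the iteration

$$x_{k+1}=x_k+\Delta_k,\qquad B_k\Delta_k=-F'(x_k)^TF(x_k)+r_k, \tag{1.2}$$

under the scaled residual control

$$\|P_kr_k\|\le\theta_k\|P_kF'(x_k)^TF(x_k)\|,\qquad \theta_k\operatorname{Cond}(P_kH_k)\le v<1. \tag{1.3}$$

Here $\theta_k\ge0$, the $n\times n$ matrices $P_k$ are invertible, and $\operatorname{Cond}(M)=\|M\|\,\|M^{-1}\|$. The choice $B_k=H_k$ gives the inexact Gauss-Newton method (IGNM). An invertible approximation $B_k$ of $H_k$ gives the inexact Gauss-Newton-like method (IGNLM).

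Controls of type (1.3) are due to Morini [7], and Lipschitz conditions with an average to Wang [9]. Chen [2] analyzed (1.2) in this setting. Argyros and George [1] refined his analysis by using separate center and radius averages on a restricted ball. Their main result is Theorem 3.3 of [1] for IGNLM, which contains Theorem 3.1 of [1] for IGNM.

The simplest earlier proof of such a result that we know is that of Ferreira, Gonçalves and Oliveira [4, Theorem 7], who use a single majorant function. See also [5] for zero residual. Both [1] and [4] rely on a rank lemma and on the perturbation bounds of Stewart [8] and Wedin [10],

$$\|J^\dagger\|\le\frac{\|A^\dagger\|}{1-\|A^\dagger\|\|J-A\|},\qquad 
\|J^\dagger-A^\dagger\|\le\frac{\sqrt2\,\|A^\dagger\|^2\|J-A\|}{1-\|A^\dagger\|\|J-A\|}, \tag{1.4}$$

which they quote without proof.

We use none of these results. We bound a single vector, the error left by the exact Gauss-Newton step, by taking one inner product. The inexact step is then expressed through that vector by a one-line identity.

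The three analyses give estimates of the same form, with different constants $K$ in front of the term containing $\|F(x^\star)\|$. The value stated in [1] is $\sqrt2$, the value in [4] is $\sqrt2(1+v)$, and ours is $1+v$. Thus the theorem of [1] follows whenever $F(x^\star)=0$ or $v\le\sqrt2-1$. **In the remaining case it cannot be proved as stated, because it is false.** Example 4.2 shows that for each $v\in(0,1)$ no constant below $1+v$ guarantees convergence.

Section 2 contains the one lemma that we need, and Section 3 the convergence theorems. Section 4 treats constant averages and gives the counterexample. Section 5 concludes.

## 2 Auxiliary Results

Vector norms are Euclidean and matrix norms are the induced ones. The open ball with center $x$ and radius $\rho$ is $U(x,\rho)$. If $A\in\mathbb R^{m\times n}$ has rank $n$, then $A^\dagger=(A^TA)^{-1}A^T$. Thus $A^\dagger A=I$, and $AA^\dagger$ is the orthogonal projection onto the range of $A$.

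**LEMMA 2.1.** *Let $A,J\in\mathbb R^{m\times n}$. Suppose that $A$ has rank $n$ and $\beta\|J-A\|\le\varepsilon<1$, where $\beta=\|A^\dagger\|$. Then $J$ has rank $n$, and for all $h,f\in\mathbb R^m$ with $A^Tf=0$,*

$$\|J^\dagger(h-f)\|\le\frac{\beta\,(\|h\|+\varepsilon\|f\|)}{1-\varepsilon}. \tag{2.1}$$

*Proof.* Every $y$ satisfies $\|y\|\le\beta\|Ay\|$, and hence $\|Ay-Jy\|\le\varepsilon\|Ay\|$. In particular, $Jy=0$ forces $y=0$.

Put $y=J^\dagger(h-f)$, $z=Ay$ and $\Pi=JJ^\dagger$. Since $\Pi z$ is the point of the range of $J$ nearest to $z$, we have $\|z-\Pi z\|\le\|z-Jy\|\le\varepsilon\|z\|$. Using $Jy=\Pi(h-f)$ and $\langle z,f\rangle=0$, we get

$$(1-\varepsilon)\|z\|^2\le\langle z,Jy\rangle=\langle\Pi z,h\rangle+\langle z-\Pi z,f\rangle\le\|z\|\,(\|h\|+\varepsilon\|f\|).$$

Together with $\|y\|\le\beta\|z\|$, this gives (2.1). ∎

*REMARK 2.2.* Inequality (2.1) also follows from Wedin's perturbation theory for linear least squares [10]; see [6, Chapter 20]. That route uses the identity $\|\Pi_1(I-\Pi_2)\|=\|\Pi_2(I-\Pi_1)\|$ for orthogonal projections of equal rank. Testing against $Ay$, as in the usual coercivity argument for linear equations, makes this identity unnecessary.

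We shall use the following conditions. In them $\rho>0$, and $\mathcal L_0,\mathcal L$ are positive, nondecreasing, integrable functions on $(0,\rho)$.

**(C1)** $F$ is continuously differentiable on $U(x^\star,\rho)$, the matrix $A=F'(x^\star)$ has rank $n$, and $A^TF(x^\star)=0$. The last equation holds at every solution of (1.1). We set $\beta=\|A^\dagger\|$ and $c=\|F(x^\star)\|$.

**(C2)** For $s=\|e\|<\rho$,

$$\|F'(x^\star+e)-A\|\le\int_0^s\mathcal L_0(u)\,du,$$

and the function $\varepsilon(t)=\beta\int_0^t\mathcal L_0(u)\,du$ satisfies $\varepsilon(\rho)<1$.

**(C3)** For $s=\|e\|<\rho$ and $0\le\tau\le1$,

$$\|F'(x^\star+e)-F'(x^\star+\tau e)\|\le\int_{\tau s}^s\mathcal L(u)\,du.$$

Conditions (C2) and (C3) are (2.3), (2.4) and (2.7) of [1], where $\rho$ is called $r_0$. We do not need the further assumption $\mathcal L_0\le\mathcal L$ made there.

## 3 Local convergence analysis

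We treat IGNM and IGNLM together, and then the method with a frozen Jacobian. Write $s_k=\|x_k-x^\star\|$, and for $0<t\le\rho$ put

$$a(t)=\frac{\beta\int_0^t\mathcal L(u)u\,du}{t^2(1-\varepsilon(t))},\qquad 
b(t)=\frac{c\beta^2\int_0^t\mathcal L_0(u)\,du}{t(1-\varepsilon(t))}.$$

**THEOREM 3.1.** *Assume (C1)–(C3). Consider (1.2)–(1.3) with invertible matrices $B_k$ such that*

$$\|B_k^{-1}H_k\|\le\omega_1,\qquad\|B_k^{-1}H_k-I\|\le\omega_2, \tag{3.1}$$

*where $\omega_1>0$. For IGNM, take $\omega_1=1$ and $\omega_2=0$. Let $K\ge1+v$, set*

$$q(t)=\omega_1(1+v)\,a(t)\,t+\omega_2+\omega_1v+\omega_1K\,b(t), \tag{3.2}$$

*and suppose that $q(\rho)\le1$. Then for every $x_0\in U(x^\star,\rho)\setminus\{x^\star\}$, the iterates stay in $U(x^\star,\rho)$, every $H_k$ is invertible, and $x_k\to x^\star$. Moreover, $q(s_0)<1$ and, for all $k\ge0$,*

$$s_{k+1}\le\omega_1(1+v)\,a(s_0)\,s_k^2+\bigl(\omega_2+\omega_1v+\omega_1K\,b(s_0)\bigr)s_k\le q(s_0)\,s_k. \tag{3.3}$$

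If $x_0=x^\star$, then (1.3) forces zero residuals and the sequence is constant.

*Proof.* Substituting $u=t\tau$ gives

$$a(t)=\frac{\beta\int_0^1\mathcal L(t\tau)\tau\,d\tau}{1-\varepsilon(t)},\qquad 
b(t)=\frac{c\beta^2\int_0^1\mathcal L_0(t\tau)\,d\tau}{1-\varepsilon(t)}.$$

So $a$ and $b$ are nondecreasing, $q$ is strictly increasing, and $q(s_0)<1$. By induction, it suffices to prove (3.3) for an index $k$ with $s_k\le s_0$. Put $e=x_k-x^\star$, $s=s_k$ and $J=F'(x_k)$.

*The exact step.* By (C3), the vector

$$h=Je-F(x_k)+F(x^\star)=\int_0^1\bigl(J-F'(x^\star+\tau e)\bigr)e\,d\tau$$

satisfies

$$\|h\|\le s\int_0^1\!\!\int_{\tau s}^s\mathcal L(u)\,du\,d\tau=\int_0^s\mathcal L(u)u\,du.$$

By (C1) and (C2), Lemma 2.1 applies with $f=F(x^\star)$ and $\varepsilon=\varepsilon(s)$. In particular, $H_k$ is invertible. Put $d=J^\dagger F(x_k)$ and $g=e-d$. Then $g=J^\dagger(h-f)$, so (2.1) and the monotonicity of $a$ and $b$ give

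$$\|g\|\le\frac{\beta\,(\|h\|+c\,\varepsilon(s))}{1-\varepsilon(s)}\le a(s_0)s^2+b(s_0)s. \tag{3.4}$$

*The inexact step.* Put $w=H_k^{-1}r_k$ and $M=B_k^{-1}H_k$. Since $J^TF(x_k)=H_kd$, the control (1.3) gives

$$\|w\|=\|(P_kH_k)^{-1}P_kr_k\|\le\theta_k\|(P_kH_k)^{-1}\|\,\|P_kH_kd\|\le v\|d\|\le v(s+\|g\|).$$

Equation (1.2) reads $\Delta_k=M(w-d)$, that is,

$$x_{k+1}-x^\star=(I-M)e+M(g+w). \tag{3.5}$$

Therefore

$$s_{k+1}\le(\omega_2+\omega_1v)s+\omega_1(1+v)\|g\|. \tag{3.6}$$

Inserting (3.4), and using $1+v\le K$ and $s\le s_0$, we obtain (3.3). ∎

The same argument gives Theorem 3.2 of [1] on the modified method. We take the Jacobian to be frozen on both sides of (1.2), which is the form that estimate (2.6) of [1] addresses.

**THEOREM 3.2.** *Assume (C1), (C2) and $F(x^\star)=0$. In (1.2)–(1.3), replace $F'(x_k)$ by $F'(x_0)$, and both $B_k$ and $H_k$ by $H_0$. Put*

$$a_0(t)=\frac{\beta\int_0^t\mathcal L_0(u)(t-u)\,du}{t^2(1-\varepsilon(t))},\qquad 
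q_0(t)=(1+v)a_0(t)t+\frac{v+\varepsilon(t)}{1-\varepsilon(t)},$$

*and suppose that $q_0(\rho)\le1$. Then for every $x_0\in U(x^\star,\rho)\setminus\{x^\star\}$, we have $q_0(s_0)<1$ and*

$$s_{k+1}\le(1+v)a_0(s_0)s_k^2+\frac{v+\varepsilon(s_0)}{1-\varepsilon(s_0)}\,s_k\le q_0(s_0)s_k. \tag{3.7}$$

*In particular, $x_k\to x^\star$.*

*Proof.* The substitution $u=t\tau$ shows that $a_0$ is nondecreasing and $q_0$ is strictly increasing. Repeat the preceding induction with $J=F'(x_0)$ and $f=0$. Adding and subtracting $A$ in the integral for $h$, we find from (C2) that

$$\beta\|h\|\le\varepsilon(s_0)s+\beta\int_0^s\mathcal L_0(u)(s-u)\,du.$$

The last integral equals $s^2\int_0^1\mathcal L_0(s\tau)(1-\tau)\,d\tau$, and $\mathcal L_0(s\tau)\le\mathcal L_0(s_0\tau)$. Lemma 2.1 with $\varepsilon=\varepsilon(s_0)$ therefore yields

$$\|g\|\le a_0(s_0)s^2+\frac{\varepsilon(s_0)}{1-\varepsilon(s_0)}\,s.$$

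Now (3.6), with $\omega_1=1$ and $\omega_2=0$, gives (3.7). ∎

*REMARK 3.3.*

(a) Theorems 3.1 and 3.3 of [1] assert our Theorem 3.1 with $K=\sqrt2$. In comparing statements we have corrected the following misprints of [1], in agreement with its proofs and its Corollaries 4.1–4.3:

- The factor $F'(x_k)^T$ is missing from its (1.3).
- In its (3.5) and (3.8), $r$ stands for $r_0$.
- The factor $u$ is missing from the integrals of $\mathcal L$ in its (3.6) and (3.7).
- The factor $\|x_k-x^\star\|$ is missing from the last term of its (3.9).
- The factor $c$ is missing from its (3.11)–(3.13).

(b) If $v\le\sqrt2-1$, then $K=\sqrt2$ is admissible. If $c=0$, then $b=0$ and $K$ plays no role. In both cases we recover the radius, the error estimate and the rate of [1]. The gap in the remaining case is that [1] bounds $\|d\|$ by its estimate (2.10), which was established only for $F(x^\star)=0$.

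(c) The constant $K=\sqrt2$ is valid for every $v<1$ under the additional hypothesis that $\|d-w\|\le\sqrt2\,\|d\|$ at each iteration. For IGNM, this says that the computed step is at most $\sqrt2$ times as long as the exact step. Indeed, Ptolemy's inequality for the four points $0,w,d,-g$ states that

$$\|d\|\,\|g+w\|\le\|w\|\,\|d+g\|+\|d-w\|\,\|g\|.$$

Since $d+g=e$ and $\|w\|\le v\|d\|$, it follows that

$$\|g+w\|\le vs+\min\{\sqrt2,\,1+v\}\,\|g\|.$$

This also holds when $d=0$, because then $w=0$. Combining it with (3.4) and (3.5) gives (3.3) with $K=\sqrt2$.

(d) The bounds for $h$ and $w$ are standard [4, 7, 9]. The bound $\|d\|\le s+\|g\|$ underlies [4, Lemma 14], and [5, Lemma 10] is a majorant form of (3.6) for $c=0$. The simplification comes from the proof of Lemma 2.1 and from keeping $g$ as one vector in (3.5), so that it is estimated only once.

## 4 Applications and Examples

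For constant averages the radius is explicit.

**COROLLARY 4.1.** *Let $\mathcal L_0$ and $\mathcal L$ be positive constants, and put $\sigma=1-\omega_2-\omega_1v$. Assume (C1)–(C3), (1.3) and (3.1), with $\omega_1>0$, $\sigma>\omega_1(1+v)c\beta^2\mathcal L_0$ and*

$$\rho\le\frac{2\left(\sigma-\omega_1(1+v)c\beta^2\mathcal L_0\right)}{\beta\left[\omega_1(1+v)\mathcal L+2\sigma\mathcal L_0\right]}. \tag{4.1}$$

*Then IGNLM converges to $x^\star$ from every $x_0\in U(x^\star,\rho)$, and*

$$s_{k+1}\le\left(\omega_2+\omega_1v+\omega_1(1+v)\frac{\beta\mathcal Ls_k+2c\beta^2\mathcal L_0}{2(1-\beta\mathcal L_0s_0)}\right)s_k.$$

*Proof.* Here

$$a(t)=\frac{\beta\mathcal L}{2(1-\beta\mathcal L_0t)},\qquad b(t)=\frac{c\beta^2\mathcal L_0}{1-\beta\mathcal L_0t}.$$

For $K=1+v$, inequality (4.1) is equivalent to $q(\rho)\le1$, so Theorem 3.1 applies. ∎

For the exact Gauss-Newton method, the bound (4.1) is positive when $c\beta^2\mathcal L_0<1$. This agrees with the classical threshold for convergence from a sufficiently small neighborhood [3, Theorem 10.2.1]. The radii in [1, 4] require $\sqrt2\,c\beta^2\mathcal L_0<1$.

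The next example shows that the hypothesis $K\ge1+v$ cannot be relaxed.

*EXAMPLE 4.2.* Let $0<v<1$ and $0<K<1+v$. Choose $\lambda$ with

$$\frac{1-v}{1+v}<\lambda<\min\left\{1,\frac{1-v}{K}\right\},$$

and define $F:\mathbb R\to\mathbb R^2$ by

$$F(x)=\left(x,\ 1+\tfrac12\lambda x^2\right)^T.$$

The unique global solution of (1.1) is $x^\star=0$. The Jacobian $F'(x)=(1,\lambda x)^T$ has full rank everywhere. Conditions (C1)–(C3) hold for $\rho<1/\lambda$, with $\beta=c=1$ and $\mathcal L_0=\mathcal L=\lambda$.

Consider IGNM. As $t\to0$, we have $q(t)\to v+K\lambda<1$. The continuous function

$$\theta(x)=\frac{2(1+\lambda^2x^2)}{1+\lambda+\frac12\lambda^2x^2}-1$$

satisfies $\theta(0)=\frac{1-\lambda}{1+\lambda}\in(0,v)$. We can therefore fix $\rho\in(0,1/\lambda)$ such that $q(\rho)<1$ and $0<\theta(x)<v$ for $|x|<\rho$.

Take $P_k=1$, $\theta_k=\theta(x_k)$ and $r_k=-\theta_kF'(x_k)^TF(x_k)$. Nonzero scalars have condition number one, so (1.3) holds whenever $|x_k|<\rho$. However,

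$$x_{k+1}=x_k-(1+\theta_k)\,\frac{x_k\left(1+\lambda+\frac12\lambda^2x_k^2\right)}{1+\lambda^2x_k^2}=-x_k.$$

Thus the iteration fails to converge from every nonzero $x_0\in U(0,\rho)$.

With $K=\sqrt2$, this disproves Theorems 3.1 and 3.3 of [1] for each $v\in(\sqrt2-1,1)$. Since $c=1$, the missing factor $c$ noted in Remark 3.3(a) has no effect on the example. For a numerical instance, take $v=4/5$ and $\lambda=\rho=1/8$. Then

$$q(\rho)=\frac45+\frac{0.9+8\sqrt2}{63}<0.994,\qquad \frac79\le\theta(x)<0.78\quad\text{for }|x|<\rho.$$

## 5 Conclusions

Under conditions (C1)–(C3), the controls (1.3) and (3.1), and the radius inequality $q(\rho)\le1$, the local convergence of IGNM and IGNLM follows from one inner product estimate and the identity (3.5). No perturbation theorem for generalized inverses is needed. The proof gives the residual constant $1+v$, which is the smallest possible for every $v\in(0,1)$. It recovers the main theorem of [1] for zero residual and for $v\le\sqrt2-1$, and corrects it in the remaining case.
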